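# On Ordinal Embedding from Noisy Triplets: Optimal Rates in Polynomial Time without a Link Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordinal embedding seeks to recover $n$ points of $\mathbb R^d$, up to a similarity, from answers to questions of the form "is item $i$ closer to $j$ than to $k$?". The available recovery guarantees suppose that the answers are exact, or that a known link function relates their law to the distances. This article removes both requirements. We observe $m$ randomly chosen comparisons between i.i.d. points in fixed dimension $d\ge2$. The bias of each answer towards the truth is only assumed to be of order $|\text{gap}|^\beta$, and may otherwise vary arbitrarily between triplets. We give a polynomial-time algorithm that works as soon as $m\gtrsim n\log n$ and locates every point with error $O((n\log n/m)^{1/(2\beta+1)}+\log n/n)$. A lower bound shows that this rate is minimax optimal, logarithm included, for all $m\le n^{2\beta+2}/(\log n)^{2\beta}$.

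## 1 Introduction

Human judgements of similarity are more reliable when they are comparative than when they are numerical. Turning such comparisons into a Euclidean representation is the purpose of *ordinal embedding*, or non-metric multidimensional scaling, which goes back to Shepard (1962) and Kruskal (1964). In applications, only a small fraction of the $n^3$ triplets is labeled. The labels contain errors, particularly when the two distances are close, and the error mechanism is unknown.

Existing theory does not cover this situation. The results of Kleindessner and von Luxburg (2014), Arias-Castro (2017) and Ellenberg and Jain (2019) concern configurations that agree with exact comparisons. The last authors point out that the nonconvex methods used to find such configurations have no theoretical justification. With noise, Jain et al. (2016) and Ghosh et al. (2019) obtain efficient recovery when the link between distances and error probabilities is known. This leaves the following question: *can the points be recovered efficiently from few random comparisons when no link is available, and at what rate?*

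We answer it in every fixed dimension $d\ge 2$. For instance, suppose that each answer is flipped with its own unknown probability, at most $0.49$. Then the minimax error on the worst-located point is of order $n\log n/m$ for $n\log n\lesssim m\le n^2$, and it is attained in polynomial time. To the best of our knowledge, no efficient recovery guarantee from nearly linearly many random triplets was available, even without noise.

The main difficulty is that the algorithm learns from the triplets that are almost tied in its current estimate. These form a sparse set, which depends on the data through $nd$ parameters. We control the corresponding averages over triplets uniformly, by reducing them to the operator norm of an oscillatory *pairwise* kernel.

Section 2 reviews earlier work and the ideas we borrow. Section 3 describes the model and the algorithm, and states the upper and lower bounds. Section 4 concludes. The Appendix contains all proofs and a discussion of the assumptions.

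## 2 Background and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\mathrm{avg}$ for a uniform average over indices, and $a_n=\log n/n$. We set $\mathrm{sgn}\,0=0$. For a configuration $Y\in(\mathbb R^d)^n$, let $\|Y\|_\infty=\max_i|Y_i|$ and $\|Y\|_1=\mathrm{avg}_i|Y_i|$. Maps of $\mathbb R^d$ act on configurations point by point.

### 2.1 (Noiseless) Ordinal Embedding

The *gap* of a triplet $e=(i,j,k)$ in $Y$ is $g_e(Y)=g(Y_i,Y_j,Y_k)$, where
$$g(x,y,z)=|x-z|^2-|x-y|^2 .$$
Its sign is invariant under similarities $S(x)=\lambda Ox+b$, with $\lambda>0$ and $O$ orthogonal. An estimate $Y$ of $X$ is therefore assessed by
$$\mathrm{err}(Y,X)=\inf_S\|S(Y)-X\|_\infty .$$
We denote by $\mathrm{Sim}(L)$ the similarities with $\lambda\in[1/L,L]$ and $|b|\le L$. We shall use the following uniqueness result; see Theorem 1 in Arias-Castro (2017) and Theorem 3.2 in Arias-Castro et al. (2023).

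**Theorem A.** *Let $B_0\subset\mathbb R^d$ be an open ball. Let $\phi:B_0\to\mathbb R^d$ be such that $g(x,y,z)>0$ implies $g(\phi(x),\phi(y),\phi(z))\ge0$. Then $\phi$ is constant or is the restriction of a similarity.*

Given all exact triplets of a uniform sample, Arias-Castro (2017, Remark 1) reports the rate $(\log n/n)^{1/(2d)}$. Ellenberg and Jain (2019) improve it to $n^{-1+o(1)}$ for $d=1$. Designs based on landmarks or adaptive queries are considered by Jamieson and Nowak (2011), Arias-Castro (2017) and Anderton et al. (2018).

### 2.2 Noisy Comparisons and Margin Conditions

The sample complexity of *predicting* unseen comparisons is studied by Jain et al. (2016) and Alon et al. (2024). For *recovering* the geometry from random noisy triplets, Jain et al. (2016) maximize a likelihood built from the known link, and bound the Frobenius error on the distance matrix.

We replace the link by a margin condition in the spirit of Tsybakov (2004) and Massart and Nédélec (2006). Such conditions give fast rates because they tie the variance of an excess loss to its mean; see Clémençon et al. (2008) for risks that are averages over tuples.

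Several other ingredients are borrowed:

- Localization near the current decision boundary is due to Balcan et al. (2007). Perceptron and gradient versions for noisy halfspaces appear in Yan and Zhang (2017), Diakonikolas et al. (2020), Zhang et al. (2020) and Zhang and Li (2021). We follow the last two in using a regret bound. Those analyses need well-behaved feature distributions, whereas our features are sparse and depend on the iterate.
- Our initialization is an energy-increment argument in the manner of Frieze and Kannan (1999).
- Individual points are located by the maximum score method of Manski (1975).
- The use of Fourier decay to study distances in dimension at least two goes back to Falconer (1985).

## 3 Link-Free Ordinal Embedding

This section formulates the estimation problem, describes the three procedures that make up the algorithm, and analyzes its error.

### 3.1 Statistical Framework

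For $\Lambda\ge1$, let $\mathcal P(\Lambda)$ be the set of distributions on the closed ball $B(0,\Lambda)$ whose density is at most $\Lambda$ everywhere and at least $1/\Lambda$ on some open ball $B_0$ of radius $1/\Lambda$. The support need not be convex or connected.

**Assumption 1.** We have $d\ge2$, and $X_1,\dots,X_n$ are i.i.d. with unknown law $P\in\mathcal P(\Lambda)$.

The noise is described by an unknown array $\eta\in[-1,1]^{[n]^3}$, which may be random and may depend on $X$. Given $(X,\eta)$, we observe $m$ independent pairs $(e_t,\ell_t)$. The triplet $e_t=(i_t,j_t,k_t)$ is uniform on $[n]^3$, and the answer $\ell_t\in\{-1,1\}$ has mean $\eta_{e_t}$ given $e_t$.

**Assumption 2.** There are $\beta\ge0$ and $\kappa\in(0,1]$ such that $\eta_e=0$ if $g_e(X)=0$, and otherwise
$$\kappa|g_e(X)|^\beta\le\eta_e\,\mathrm{sgn}\,g_e(X)\le\kappa^{-1}|g_e(X)|^\beta .$$

Replacing each observation $((i,j,k),\ell)$ by $((i,k,j),-\ell)$ with probability $1/2$ preserves this assumption. We thus suppose that $\eta_{ijk}=-\eta_{ikj}$.

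**Example 1 (Bounded noise).** The case $\beta=0$ covers exact answers, and answers flipped with arbitrary probabilities not exceeding $(1-\kappa)/2$.

**Example 2 (Choice models).** The case $\beta=1$ covers logistic and probit models in the gap, the crowd kernel model of Tamuz et al. (2011), and mixtures of these. The model may change from one triplet to the next, provided its parameters stay in a compact subset of $(0,\infty)$.

### 3.2 The Algorithm

Each procedure uses fresh comparisons. At scale $\varepsilon$ the budget is
$$N(\varepsilon)=\lceil C_0\,\varepsilon^{-(2\beta+1)}\,n\log n\rceil .$$
The constants $C_0$, $K$ and $\delta$ are fixed by the analysis.

**Coarse embedding.** Start from the trivial partition of $[n]$. For a bounded number of rounds, split each large cell $U$ according to the leading singular vectors of an estimate of the matrix $(\sum_{k\in U}\eta_{ijk})_{i,j\in U}$. Then assign one position to each cell by exhaustive search. Appendix A.3 gives the details.

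**Descent from $Y$ at scale $\varepsilon$.** Put $T=N(\varepsilon)$, $h=\varepsilon/K$, $\gamma=\sqrt{n\varepsilon/T}$ and $Y^1=Y$. Iterate
$$G_t=\ell_t\,\mathbb I\{|g_{e_t}(Y^t)|\le h\}\,\nabla g_{e_t}(Y^t),\qquad Y^{t+1}=\mathrm{Proj}(Y^t+\gamma G_t),$$
where Proj is the projection onto $\prod_iB(Y_i,\varepsilon)$. Return $\bar Y=T^{-1}\sum_{t\le T}Y^t$.

**Relocation from $Y$ at scale $\varepsilon$.** For each $i$, return a point $Y_i'$ that maximizes
$$y\mapsto\sum_{t\le N(\varepsilon):\ i_t=i}\ell_t\,\mathrm{sgn}\,g(y,Y_{j_t},Y_{k_t})$$
over a $\delta\varepsilon$-net of $B(Y_i,\varepsilon)$ with at most $(3/\delta)^d$ elements.

The algorithm runs the coarse embedding and one relocation. It then alternates descent and relocation, halving $\varepsilon$ after each pair. Descent reduces the average error, and relocation converts a small average error into a small maximal error.

### 3.3 Rate Bound Analysis and Minimax Optimality

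The randomness of $X$ is used only through the following property. Let $P_n$ be the empirical measure of $X$, and define
$$M_\tau(X)=\tfrac1n\big(e^{\mathrm i\tau|X_j-X_k|^2}\big)_{j,k\le n}.$$
We call $X\in B(0,\Gamma)^n$ *$\Gamma$-regular* if, for some $P\in\mathcal P(\Gamma)$:

- **(R1)** $P(E)/2-\Gamma a_n\le P_n(E)\le2P(E)+\Gamma a_n$ for every set difference $E$ of two balls, each open, closed or empty;
- **(R2)** $\|M_\tau(X)\|_{\rm op}^2\le\Gamma\big((1+|\tau|)^{-d}+a_n\big)$ for all $|\tau|\le n$.

All statements below hold for $n$ large enough in terms of the fixed parameters. Constants may depend on $d,\beta,\kappa$ and on $\Lambda$ or $\Gamma$.

**Proposition 1.** *Suppose that Assumption 1 holds. For each $L\ge1$ there is $\Gamma$ such that, with probability at least $1-n^{-2}$, $S(X)$ is $\Gamma$-regular for all $S\in\mathrm{Sim}(L)$.*

In the next three propositions, $X$ is a fixed $\Gamma$-regular configuration satisfying Assumption 2. Each conclusion holds with probability at least $1-n^{-2}$ over the fresh comparisons.

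**Proposition 2.** *There is $L$ such that, for every $\delta>0$, the coarse embedding can be tuned to use at most $C_\delta n\log n$ comparisons and to return $Y\in B(0,\Gamma)^n$ with $\|Y-S(X)\|_1\le\delta$ for some $S\in\mathrm{Sim}(L)$.*

**Proposition 3.** *There is $C_1\ge1$ such that, for every $\delta\in(0,1)$, the following holds for some $K$, all small enough $\varepsilon_0$ and all large enough $C_0$. If $C_0a_n\le\varepsilon\le\varepsilon_0$ and $\|Y-X\|_\infty\le\varepsilon$, then descent returns $\bar Y$ with*
$$\|\bar Y-S(X)\|_\infty\le C_1\varepsilon,\qquad\|\bar Y-S(X)\|_1\le\delta\varepsilon,$$
*for a similarity $S$ satisfying $|\log\lambda|\le C_1\varepsilon$ and $|b|\le C_1\varepsilon$.*

**Proposition 4.** *For every $\theta\in(0,1)$, the following holds for some $\delta\in(0,1)$ and all large enough $C_0$. If $C_0a_n\le\varepsilon\le2\Gamma$, $\|Y-X\|_\infty\le\varepsilon$ and $\|Y-X\|_1\le\delta\varepsilon$, then relocation returns $Y'$ with $\|Y'-X\|_\infty\le\theta\varepsilon$.*

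The budgets $N(\varepsilon)$ form a geometric series, so the last scale determines the total cost. Set
$$\varepsilon_*=\Big(\frac{n\log n}{m}\Big)^{1/(2\beta+1)} .$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. There are constants $C,n_0$ and a tuning of the algorithm, depending only on $(d,\Lambda,\kappa,\beta)$, such that for $n\ge n_0$ and $m\ge Cn\log n$ the output $\widehat X$ satisfies, with probability at least $1-1/n$,*
$$\mathrm{err}(\widehat X,X)\le C\max\Big\{\varepsilon_*,\frac{\log n}{n}\Big\}.$$
*The same bound holds for the fraction of triplets with $\mathrm{sgn}\,g_e(\widehat X)\ne\mathrm{sgn}\,g_e(X)$. The algorithm uses $O(1)$ singular value decompositions of matrices of order at most $n$, and $O(m)$ other arithmetic operations.*

No estimator, efficient or not, can improve on $\varepsilon_*$.

**Theorem 2.** *Let $d\ge2$, $P\in\mathcal P(\Lambda)$, $\beta\ge0$ and $\kappa\le(8\Lambda^2)^{-\beta}/2$. There is $c>0$ with the following property. For $n$ large and $m\ge n\log n$, some joint law of $(X,\eta)$ has $X\sim P^{\otimes n}$, satisfies Assumption 2, and forces every estimator to have $\mathrm{err}(\widehat X,X)\ge c\,\varepsilon_*$ with probability at least $1/2$.*

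The two bounds match for $m\le n^{2\beta+2}/(\log n)^{2\beta}$. This range always includes $m\le n^2$, and it includes $m\le n^3$ when $\beta>1/2$. For $\beta=0$, the hard instance simply flips all answers with the same probability. For $\beta=1$, it uses heterogeneous noise, and the exponent is the cube root familiar from maximum score estimation (Kim and Pollard, 1990).

## 4 Conclusion

Random points can be recovered in polynomial time from nearly linearly many random noisy triplets, with no link function and at the minimax rate for the maximal error. The line $d=1$, accuracies below $\log n/n$, and adaptation to an unknown $\beta$ are not treated here.

## Appendix A. Technical Proofs

The positive constants $c,C$ may change from line to line. Dependence on parameters other than $d,\beta,\kappa,\Lambda,\Gamma$ is shown by subscripts.

### A.1 Preliminary Lemmas

**Lemma 1.** *Let $X$ be $\Gamma$-regular, $|y|\le5\Gamma$ and $t_0,\dots,t_n\ge0$. Then*
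$$\mathrm{avg}_{j,k}\,\mathbb I\{|g(y,X_j,X_k)|\le t_0+t_j+t_k\}\le C(t_0+\mathrm{avg}_jt_j+a_n).$$

*Proof.* Since $d\ge2$, the map $r\mapsto r^{d/2}$ is Lipschitz on bounded sets. Hence
$$\mathrm{vol}\{z\in B(0,\Gamma):\ \big||z-y|^2-r\big|\le t\}\le Ct\quad\text{for all } r,t\ge0. \tag{1}$$
By (R1), such a shell contains at most a fraction $C(t+a_n)$ of the points. For the pairs with $t_k\le t_j$, fix $j$ and take $t=t_0+2t_j$. The other pairs are symmetric. ∎

**Lemma 2.** *Let $P\in\mathcal P(\Gamma)$, with ball $B_0$. Let $|x|\le\Gamma$ and $|w|=1$.*

*(i) There are $a,b\in B_0$ with $g(x,a,b)=0$ and $(a-b)\cdot w\ne0$.*

*(ii) For $0<s\le R$,*
$$P^{\otimes2}\{(a,b)\in B_0^2:\ g(x,a,b)\ge c_Rs,\ \ g(x+sw,a,b)<0\}\ge c_Rs .$$

*Proof.* Let $B_0$ have center $o$ and radius $r$. As $d\ge2$, the points $z\in B(o,r/2)$ at distance at least $r/8$ from the line $x+\mathbb Rw$ have volume at least $c$. For such $z$, put $u=(x-z)/|x-z|$. The projection of $w$ on $u^\perp$ has norm at least $r/(16\Gamma)$. So, for a constant $c_1>0$, the vectors $p\in u^\perp$ with $|p|\le r/2$ and $p\cdot w\le-c_1$ have $(d-1)$-volume at least $c$.

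Take $a=z+(p+tu)/2$ and $b=z-(p+tu)/2$. Then
$$g(x,a,b)=2t|x-z|,\qquad g(x+sw,a,b)=2t|x-z|+2s(p+tu)\cdot w .$$
The choice $t=0$ gives (i). For (ii), let $t$ range over $[c's,2c's]$, with $c'$ small in terms of $R$. The change of variables $(a,b)\mapsto(z,a-b)$ preserves volume, and the density of $P$ is at least $1/\Gamma$ on $B_0$. ∎

**Lemma 3.** *The set $\mathcal P(2\Gamma)$ is weakly compact. It contains every weak limit, as $n\to\infty$, of empirical measures of $\Gamma$-regular configurations.*

*Proof.* Pass to a subsequence along which the centers of the balls $B_0$ converge. By the portmanteau theorem, upper bounds on the masses of open balls and lower bounds on those of closed balls pass to the limit. Differentiation of measures then gives the density bounds. ∎

### A.2 Proof of Proposition 1

Differences of two balls form a VC class. Thus (R1) follows from the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Section 5.1). This class is invariant under similarities, and $M_\tau(S(X))=M_{\lambda^2\tau}(X)$. It therefore suffices to prove the bound in (R2) for $X$ and all $|\tau|\le n^2$.

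**Decoupling.** Fix $\tau$. Up to unitary diagonal factors, $M_\tau(X)$ equals $M'=n^{-1}(e^{-2\mathrm i\tau X_j\cdot X_k})_{j,k}$. The diagonal of $M'$ has norm $1/n$. Its off-diagonal part is four times the average, over all $J\subset[n]$, of its restriction to $J\times J^c$.

**Control of one block.** Fix $J$ and condition on $(X_k)_{k\notin J}$. The rows $r_j$ of the block are independent, with $|r_j|^2\le1/n$. The density of $P$ is at most $C$ times the standard Gaussian density. So, for a unit vector $w\in\mathbb C^{J^c}$,
$$\sum_{j\in J}\mathbb E|r_jw|^2\le\frac Cn\sum_{k,k'\notin J}w_k\bar w_{k'}e^{-2\tau^2|X_k-X_{k'}|^2}\le C\max_{k\notin J}\frac1n\sum_{k'\notin J}e^{-2\tau^2|X_k-X_{k'}|^2}.$$
Given $X_k$, the terms with $k'\ne k$ are independent, lie in $[0,1]$, and have mean at most $C(1+|\tau|)^{-d}$. By Bernstein's inequality, the right side is at most $\mu=C((1+|\tau|)^{-d}+a_n)$ with probability at least $1-n^{-10}$.

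The matrix Chernoff bound (Tropp, 2012) then gives
$$\mathbb P\Big\{\big\|\textstyle\sum_jr_j^*r_j\big\|_{\rm op}\ge t\Big\}\le n(e\mu/t)^{nt},\qquad t\ge e\mu .$$
Hence the block has norm at most $C\sqrt\mu$, except with probability $2n^{-10}$.

**Conclusion.** By Markov's inequality, with probability at least $1-2n^{-9}$, at most a fraction $1/n$ of the sets $J$ are exceptional. Every block has norm at most one, so $\|M_\tau(X)\|_{\rm op}\le C\sqrt\mu$. Finally, $\tau\mapsto M_\tau(X)$ is $C$-Lipschitz in operator norm. A union bound over a $1/n$-net of $[-n^2,n^2]$ ends the proof. ∎

### A.3 Proof of Proposition 2

Let $\omega>0$ be small. Call a set $U\subset[n]$ *spread* if $\mathrm{avg}_{i\in U}|X_i-\bar X_U|\ge\omega$, where $\bar X_U$ is its centroid. Equip $U$ with the uniform probability, and define an operator on $L^2(U)$ by the matrix
$$H_{ij}=|U|^{-2}\sum_{k\in U}\eta_{ijk}.$$
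Its Frobenius norm is at most one, and both $H$ and $H^\top$ map the unit ball of $L^2(U)$ into that of $L^\infty(U)$. Antisymmetry of $\eta$ gives $\langle1,H1\rangle=0$.

**A spread cell is visible in $H$.** Cover $B(0,\Gamma)$ by $J$ disjoint cubes of diameter $s$, and identify each cube with the indices of its points. We claim that $s$ and $c_0\in(0,1)$ can be chosen, depending on $\omega$, so that every spread $U$ admits unions of cubes $B,B'$ with
$$\langle\mathbb I_B,H\,\mathbb I_{B'}\rangle\ge c_0. \tag{2}$$

Let $\mu$ be the empirical measure of $U$, put $r=\omega/40$, and take $s\le r$. By a covering argument, some ball of radius $r$ has $\mu$-mass at least $c_\omega$. Let $B$ be the heaviest cube that meets this ball, so that $\mu(B)\ge c_\omega/J$. Let $b$ be a data point in $B$. Then $\mu(B(b,3r))\ge c_\omega$. Moreover $\int|x-b|\,d\mu\ge\omega/2=20r$, whence
$$\mu\{|x-b|>10r\}\ge5r/\Gamma .$$

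By averaging, there is $\rho\in[6r,7r]$ such that the shell $\{x:\big||x-b|-\rho\big|\le3s\}$ has mass at most $6s/r$. Let $B'$ be the union of the cubes meeting $B(b,\rho)$. The left side of (2) is $|U|^{-3}\sum\eta_{ijk}$, summed over the indices of $U$ with $i\in B$ and $j\in B'$. Its terms behave as follows.

- Those with $k\in B'$ cancel, by antisymmetry.
- If $k\notin B'$ and $X_k$ is outside the shell, then $|X_i-X_k|>\rho+2s\ge|X_i-X_j|$, so the term is nonnegative.
- If $|X_j-b|\le3r$ and $|X_k-b|>10r$, then $k\notin B'$ and the gap exceeds $r^2$, so the term is at least $\kappa r^{2\beta}$.

The sum is therefore at least $\mu(B)\,(5\kappa c_\omega r^{2\beta+1}/\Gamma-6s/r)$. This proves (2) for small $s$.

**Splitting a cell.** Put $\sigma=c_0/40$. In a partition with $k_0$ cells, call $U$ *large* if $|U|\ge\omega n/k_0$. For each large cell, use $N$ comparisons to form the unbiased estimate
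$$\widehat H=\frac{n^3}{N|U|^2}\sum_{t\le N}\ell_t\,\mathbb I\{e_t\in U^3\}\,E_{i_tj_t},$$
where the $E_{ij}$ are the matrix units. Both the norms of the summands and the matrix variance are at most $C_{\omega,k_0}n/N$. By the matrix Bernstein inequality (Tropp, 2012), $N=C_{\omega,k_0}n\log n$ ensures $\|\widehat H-H\|_{\rm op}\le\sigma^3$ with probability at least $1-n^{-4}$.

On this event, $\widehat H$ has at most $4/\sigma^2$ singular values above $\sigma$; the algorithm never keeps more. Normalize their left and right singular vectors in $L^2(U)$, clip them to $[-1/\sigma,1/\sigma]$, and round them to multiples of $\sigma^2$. Split $U$ into the joint level sets of the resulting functions. There are at most $C_\omega$ of these sets. Let $\Pi$ denote averaging over them.

A kept left singular vector is $\widehat Hv/\sigma'$, with $\|v\|_{L^2}=1$ and $\sigma'\ge\sigma$. It is thus within $\sigma^2$ in $L^2$ of a function bounded by $1/\sigma$. Clipping moves it by at most $\sigma^2$, so it is within $2\sigma^2$ of the range of $\Pi$. The same is true of right singular vectors.

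Let $H_0$ be the truncation of $\widehat H$ to the kept singular values. Then $\|H_0\|_{\rm op}\le2$ and $\|H-H_0\|_{\rm op}\le2\sigma$. Both $(I-\Pi)H_0$ and $H_0(I-\Pi)$ have norm at most $2\cdot(2/\sigma)\cdot2\sigma^2=8\sigma$. Hence
$$\|H-\Pi H\Pi\|_{\rm op}\le20\sigma=c_0/2 .$$

If $U$ is spread, (2) now gives $\langle\Pi\mathbb I_B,H\Pi\mathbb I_{B'}\rangle\ge c_0/2$. Since $\langle1,H1\rangle=0$, one of $\Pi\mathbb I_B$ and $\Pi\mathbb I_{B'}$ has standard deviation at least $c_0/4$ on $U$. By Cauchy–Schwarz,
$$\sum_{\text{cubes }D}\mathrm{Var}_U(\Pi\mathbb I_D)\ge\frac{c_0^2}{16J}. \tag{3}$$

**Number of rounds.** Now let $\Pi$ denote averaging over the whole partition. The energy $\sum_D\|\Pi\mathbb I_D\|^2_{L^2([n])}$ lies in $[0,1]$ and does not decrease under refinement. The cells that are not large have total mass at most $\omega$. So if $\|X-\Pi X\|_1>(4\Gamma+1)\omega$, the large spread cells have total mass at least $\omega$. By (3), the next round then raises the energy by at least $\omega c_0^2/(16J)$.

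Run $\lceil16J/(\omega c_0^2)\rceil+1$ rounds. Some partition along the way satisfies $\|X-\Pi X\|_1\le(4\Gamma+1)\omega$, and passing to any refinement at most doubles this quantity. The final partition therefore has at most $C_\omega$ cells and satisfies $\|X-\Pi X\|_1\le C\omega$.

**Positioning the cells.** Let $p_0>0$ be a lower bound for $P(B_0)$ over $\mathcal P(2\Gamma)$. By (R1), there is a constant $r_0$ such that each ball of radius $3r_0$ contains at most a fraction $p_0^2/4$ of the points. Consider the configurations $Y$ that are constant on cells, take values in a fixed $\omega$-net of $B(0,\Gamma)$, and satisfy
$$\mathrm{avg}_{j,k}\,\mathbb I\{|Y_j-Y_k|<r_0\}\le p_0^2/2. \tag{4}$$
There are at most $C_\omega$ of them. Return one that maximizes $\sum_t\ell_t\,\mathrm{sgn}\,g_{e_t}(Y)$ over $n$ fresh comparisons.

Rounding $\Pi X$ to the net gives $Y^*$ with $\|Y^*-X\|_1\le C\omega$. By Markov's inequality, $Y^*$ satisfies (4) when $\omega$ is small. Define the excess loss
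$$\mathcal L(Y)=\mathrm{avg}_e\,\eta_e\big(\mathrm{sgn}\,g_e(X)-\mathrm{sgn}\,g_e(Y)\big).$$
Lemma 1 gives $\mathcal L(Y^*)\le C\omega$, and Hoeffding's inequality then gives $\mathcal L(Y)\le C\omega$ for the output. As all gaps are bounded, Assumption 2 yields
$$\mathrm{avg}_e\big(-g_e(X)g_e(Y)\big)_+^{1+\beta}\le C\omega. \tag{5}$$

**Conclusion.** We show that (4) and (5) imply the proposition for $\omega$ small and $n$ large, with $L$ as determined below. Otherwise, take counterexamples with $\omega\to0$ and $n\to\infty$. Let $\nu$ be a weak limit of the empirical measures of the pairs $(X_i,Y_i)$. By Lemma 3, its first marginal is in $\mathcal P(2\Gamma)$, with some ball $B_0$. By (5), any three points $(x_l,y_l)$ of its support satisfy
$$g(x_1,x_2,x_3)\,g(y_1,y_2,y_3)\ge0 .$$

For each $x\in B_0$, choose $\phi(x)$ with $(x,\phi(x))\in\mathrm{supp}\,\nu$. Theorem A applies to every such choice. Suppose that $\phi$ is constant. Then no other choice is possible, since changing one value would give a map that is neither constant nor a similarity. The second marginal would thus have an atom of mass at least $p_0$, contradicting (4).

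So $\phi$ is a similarity $S$. For $(x,y)\in\mathrm{supp}\,\nu$, Lemma 2(ii) rules out $S^{-1}(y)\ne x$. Thus $\|Y-S(X)\|_1\to0$ along the sequence. The ratio $\lambda$ of $S$ is at most $2\Gamma^2$, because $S(B_0)\subset B(0,\Gamma)$. It is at least $r_0/(2\Gamma)$ by (4). Also $|S(0)|\le(1+\lambda)\Gamma$. Hence $S\in\mathrm{Sim}(L)$ for some $L$ depending only on $d$ and $\Gamma$, a contradiction. ∎

### A.4 Proof of Proposition 3

Let $\mathcal S$ be the space of infinitesimal similarities $\xi(x)=\alpha x+\Omega x+b$, with $\alpha\in\mathbb R$ and $\Omega^\top=-\Omega$. For positions $x=(x_1,x_2,x_3)$ and velocities $v=(v_1,v_2,v_3)$, put
$$A=\langle\nabla g(x),v\rangle=2(x_1-x_3)\cdot(v_1-v_3)-2(x_1-x_2)\cdot(v_1-v_2).$$
For $v\in(\mathbb R^d)^n$, write $A_e(v)=\langle\nabla g_e(X),v\rangle$, and define the seminorm
$$\mathrm{dist}(v)=\min_{\xi\in\mathcal S}\|v-\xi(X)\|_1 .$$
Fix an integer $p$ with $2p\ge1+\beta$. The key lemma says that the near ties of any perturbation of $X$ detect that perturbation, unless it is close to a similarity.

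**Lemma 4.** *For every $\delta>0$ there is $q>0$ such that, for every $K\ge1$, the following holds when $\varepsilon_0$ is small enough and $C_0$ is large enough. Let $X$ be $\Gamma$-regular, $C_0a_n\le\varepsilon\le\varepsilon_0$, $h=\varepsilon/K$, and $Y=X+\varepsilon v$ with $\|v\|_\infty\le2$. Then*
$$\mathrm{avg}_e\,\mathbb I\{|g_e(Y)|\le h\}\le Ch, \tag{6}$$
*and, if $\mathrm{dist}(v)\ge\delta$,*
$$\mathrm{avg}_e\,\mathbb I\{|g_e(Y)|\le h\}\,A_e(v)^{2p}\ge qh. \tag{7}$$
*Neither $C$ nor $q$ depends on $K$.*

*Proof.* **The limit functional.** Let $\mathcal N$ be the set of laws $\nu$ of a pair $(x,v)$ with $|v|\le2$ and first marginal in $\mathcal P(2\Gamma)$. It is weakly compact. For $W\in\{1,A^{2p}\}$, define
$$I_\nu(\tau)=\int We^{\mathrm i\tau g}\,d\nu^{\otimes3},\qquad Q_W(\nu)=\frac1{2\pi}\int_{\mathbb R}I_\nu(\tau)\,d\tau .$$

The polynomial $W$ is a finite sum of products $w_1(x_1,v_1)w_2(x_2,v_2)w_3(x_3,v_3)$ with bounded factors. Let $f$ be the density of the first marginal. For bounded $w$, Plancherel's theorem gives
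$$\int\Big|\int w(z)e^{\pm\mathrm i\tau|x-z|^2}f(z)\,dz\Big|^2dx=(\pi/|\tau|)^d\,\|wf\|_{L^2}^2 .$$
Integrating out the velocities and applying Cauchy–Schwarz in $x_1$, we get $|I_\nu(\tau)|\le C(1+|\tau|)^{-d}$. This is integrable because $d\ge2$. Hence $Q_W$ is bounded and weakly continuous on $\mathcal N$. Moreover, if $k_\rho$ is the centered Gaussian density of variance $\rho^2$, then
$$Q_W(\nu)=\lim_{\rho\to0}\int k_\rho(g)\,W\,d\nu^{\otimes3}\ge0 .$$

**Rigidity.** Suppose that $Q_{A^{2p}}(\nu)=0$. We show that $v=\xi(x)$ holds $\nu$-a.e. for some $\xi\in\mathcal S$. By Hölder's inequality,
$$\int k_\rho(g)\,|A|\,d\nu^{\otimes3}\to0 .$$
Let $u(x)=\mathbb E[v\mid x]$, and let $A[u]$ be $A$ evaluated at $v_l=u(x_l)$. Jensen's inequality and the lower bound on the density give $\int_{B_0^3}k_\rho(g)|A[u]|\,dx\to0$.

Both $g$ and $\nabla g$ are invariant under a common translation of the three points. So the same limit holds for each mollification $\tilde u$ of $u$, on a slightly smaller ball. By continuity, $A[\tilde u]$ vanishes wherever $g=0$ and $\nabla g\ne0$. Thus, for small $r>0$, the quantity $w\cdot(\tilde u(x+rw)-\tilde u(x))$ does not depend on the unit vector $w$.

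Expand it in $r$. At first order, $w^\top D\tilde u(x)w=\alpha(x)$ does not depend on $w$. At second order, neither does $\partial_w\alpha(x)$; being odd in $w$, it vanishes. So $\alpha$ is constant, and $\tilde u(x)-\alpha x$ has an antisymmetric Jacobian. Such a field is affine, hence $\tilde u\in\mathcal S$. As $\mathcal S$ is finite-dimensional, $u=\xi$ a.e. on $B_0$ for some $\xi\in\mathcal S$.

Now apply Jensen's inequality to $v_2$ and $v_3$ only, with $x_2,x_3\in B_0$. We have $A[\xi]=2\alpha g$, and $\int k_\rho(g)|g|\,d\nu^{\otimes3}\le C\rho$ by (1). Therefore
$$\int\Big(\int_{B_0^2}k_\rho(g(x,a,b))\,\big|(a-b)\cdot(v-\xi(x))\big|\,da\,db\Big)d\nu(x,v)\to0 .$$
By Lemma 2(i), the inner integral has a positive lower limit whenever $v\ne\xi(x)$. Fatou's lemma proves the claim.

The set of $\nu\in\mathcal N$ such that $\int|v-\xi(x)|\,d\nu\ge\delta$ for all $\xi\in\mathcal S$ is compact. On this set, $Q_{A^{2p}}$ is thus bounded below by some $q_0>0$.

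**From the sample to the limit.** Let $\mathrm{sinc}\,s=\sin(s)/s$ and
$$\varphi_-(s)=(1-s^2)\,\mathrm{sinc}^4(b_0s),\qquad\varphi_+(s)=2\,\mathrm{sinc}^2(s),$$
where $b_0$ is large enough that $\int\varphi_->0$. Then $\varphi_-\le\mathbb I_{[-1,1]}\le\varphi_+$. Each of these functions can be written $\varphi(s)=\int\psi(\tau)e^{\mathrm i\tau s}d\tau$, with $\psi$ continuous and compactly supported, and $\psi(0)=\int\varphi/(2\pi)$. Take $q=\frac12q_0\int\varphi_-$, and take $1+(\max_{\mathcal N}Q_1)\int\varphi_+$ as the constant in (6).

Suppose that the lemma fails for some $K$. Then one of (6), (7) fails along a sequence with $\varepsilon\to0$ and $a_n/\varepsilon\to0$. By Lemma 3, we may assume that the empirical measures of the pairs $(X_i,v_i)$ converge to some $\nu\in\mathcal N$. Write
$$\frac1h\,\mathrm{avg}_e\,\varphi\Big(\frac{g_e(Y)}h\Big)W_e=\int\psi(h\tau)I_n(\tau)\,d\tau,\qquad I_n(\tau)=\mathrm{avg}_e\,W_e\,e^{\mathrm i\tau g_e(Y)}. \tag{8}$$
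For each fixed $\tau$, $I_n(\tau)\to I_\nu(\tau)$ boundedly.

For large $\tau$, we factor the average over triplets through the pairwise kernel. For bounded vectors $w,w',w''$,
$$\mathrm{avg}_{i,j,k}\,w_iw'_jw''_k\,e^{\mathrm i\tau g_{ijk}(Y)}=\mathrm{avg}_i\,w_i\,(M_{-\tau}(Y)w')_i\,(M_\tau(Y)w'')_i .$$
Hence $|I_n(\tau)|\le C\|M_\tau(Y)\|_{\rm op}^2$.

Next, the matrix with entries $Y_j\cdot Y_k-X_j\cdot X_k=\varepsilon(v_j\cdot Y_k+X_j\cdot v_k)$ is a sum of $2d$ rank-one matrices with entries bounded by $C\varepsilon$. Entrywise multiplication by a rank-one matrix amounts to multiplying on each side by a diagonal matrix. So entrywise multiplication by this sum multiplies operator norms by at most $C\varepsilon$. Removing the unitary diagonal factors as in Appendix A.2 and expanding the exponential, we obtain
$$\|M_\tau(Y)\|_{\rm op}\le e^{C|\tau|\varepsilon}\,\|M_\tau(X)\|_{\rm op}.$$

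On the support of $\tau\mapsto\psi(h\tau)$, we have $|\tau|\le CK/\varepsilon$, which is eventually at most $n$. By (R2), the frequencies $|\tau|\ge R$ contribute at most $C_K(R^{1-d}+a_n/\varepsilon)$ to (8). Letting first $n$ and then $R$ tend to infinity shows that (8) converges to $Q_W(\nu)\int\varphi$.

The choice $(\varphi_+,1)$ now gives (6) for large $n$. When $\mathrm{dist}(v)\ge\delta$ along the sequence, $\nu$ lies in the compact set above, and the choice $(\varphi_-,A^{2p})$ gives (7). This is a contradiction. ∎

We now prove Proposition 3 with $4\delta$ in place of $\delta$, which is equivalent.

**Lower-bounding the drift.** Every iterate has the form $Z=X+\varepsilon v$ with $\|v\|_\infty\le2$. Given $Y^t=Z$ and the past, the mean of $\langle G_t,X-Y^t\rangle$ is
$$D(Z)=\mathrm{avg}_e\,\mathbb I\{|g_e(Z)|\le h\}\,\eta_e\,\langle\nabla g_e(Z),X-Z\rangle .$$
Since $g$ is a quadratic form,
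$$\langle\nabla g_e(Z),X-Z\rangle=g_e(X)-g_e(Z)-\varepsilon^2g_e(v),\qquad\varepsilon A_e(v)=g_e(Z)-g_e(X)-\varepsilon^2g_e(v).$$
Take $\varepsilon_0\le1/(16K)$, so that $\varepsilon^2|g_e(v)|\le h$. When $|g_e(Z)|\le h$, Assumption 2 and Young's inequality give
$$\begin{aligned}\eta_e\langle\nabla g_e(Z),X-Z\rangle&\ge\kappa|g_e(X)|^{1+\beta}-\frac{2h}\kappa|g_e(X)|^\beta\\&\ge c\,|\varepsilon A_e(v)|^{1+\beta}-Ch^{1+\beta}.\end{aligned}$$
As $A_e(v)$ is bounded, $|A_e(v)|^{1+\beta}\ge cA_e(v)^{2p}$. Lemma 4 therefore yields
$$D(Z)\ge h\varepsilon^{1+\beta}\big(q'\,\mathbb I\{\mathrm{dist}(v)\ge\delta\}-C/K\big), \tag{9}$$
where $q'=cq$. Fix $K$ so that $C/K\le\delta q'/2$.

**Upper-bounding the drift.** The constraint set is convex and contains $X$. Expanding $|Y^{t+1}-X|^2$ and telescoping (Zinkevich, 2003) gives
$$\sum_t\langle G_t,X-Y^t\rangle\le\frac{n\varepsilon^2}{2\gamma}+\frac\gamma2\sum_t|G_t|^2 .$$
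We have $|G_t|\le C$ and $|\langle G_t,X-Y^t\rangle|\le C\varepsilon$. By (6), $G_t\ne0$ has conditional probability at most $C\varepsilon$. Note also that $T\varepsilon\ge n\log n$. By the martingale Bernstein inequality, with probability at least $1-n^{-2}$,
$$\sum_t|G_t|^2\le CT\varepsilon,\qquad\sum_t\big(D(Y^t)-\langle G_t,X-Y^t\rangle\big)\le C\varepsilon^{3/2}\sqrt{T\log n}.$$
With our choices of $\gamma$ and $T$, it follows that
$$\frac1T\sum_tD(Y^t)\le C\varepsilon^{3/2}\sqrt{n/T}\le h\varepsilon^{1+\beta}\,CK/\sqrt{C_0}.$$
For large $C_0$, the last factor is at most $\delta q'/2$.

**Conclusion.** By (9), at most a fraction $\delta$ of the iterates have $\mathrm{dist}(v)\ge\delta$. Since dist is convex and at most $2$ on the iterates, there is $\xi\in\mathcal S$ with
$$\|\bar Y-X-\varepsilon\xi(X)\|_1\le3\delta\varepsilon .$$
In particular $\|\xi(X)\|_1\le5$. By (R1), small balls around the vertices of a regular simplex in $B_0$ each contain a constant fraction of the points. Each of them thus contains a point where $|\xi|\le C$, so the coefficients of $\xi$ are bounded by $C$.

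Let $S$ be the flow of $\xi$ at time $\varepsilon$. It is a similarity with $|\log\lambda|\le C\varepsilon$, and $S(x)=x+\varepsilon\xi(x)+O(\varepsilon^2)$ on $B(0,\Gamma)$. All the assertions follow for $\varepsilon_0$ small. ∎

### A.5 Proof of Proposition 4

Take $C_0\ge1/\delta$, so that $a_n\le\delta\varepsilon$, and put $u=Y-X$. Fix $i$. For a candidate $y$, define
$$\mathcal L_i(y)=\mathrm{avg}_{j,k}\,\eta_{ijk}\big(\mathrm{sgn}\,g_{ijk}(X)-\mathrm{sgn}\,g(y,Y_j,Y_k)\big).$$
Each term is nonnegative. The two signs can differ only if
$$|g_{ijk}(X)|\le C(|y-X_i|+|u_j|+|u_k|)\le C\varepsilon. \tag{10}$$

**A nearby candidate has small loss.** The net contains a point $y^*$ with $|y^*-X_i|\le\delta\varepsilon$. By (10), Lemma 1 and Assumption 2, $\mathcal L_i(y^*)\le C\delta\varepsilon^{1+\beta}$.

**A distant candidate has large loss.** Suppose that $s=|y-X_i|\in(\theta\varepsilon,2\varepsilon]$. By Lemma 2(ii), the set
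$$E=\{(a,b):\ g(X_i,a,b)\ge cs,\ g(y,a,b)<0\}$$
has $P^{\otimes2}$-measure at least $cs$. Its sections in either variable are differences of two balls. Applying (R1) twice gives $P_n^{\otimes2}(E)\ge cs/4-Ca_n$.

By Lemma 1, the signs of $g(y,X_j,X_k)$ and $g(y,Y_j,Y_k)$ differ for at most a fraction $C\delta\varepsilon$ of the pairs. Hence
$$\mathcal L_i(y)\ge\kappa(c\theta\varepsilon)^\beta(c\theta\varepsilon/4-C\delta\varepsilon).$$
For $\delta$ small in terms of $\theta$, this gives $\mathcal L_i(y)-\mathcal L_i(y^*)\ge c_\theta\varepsilon^{1+\beta}$.

**Conclusion.** Subtract $\sum_{t:i_t=i}\ell_t\,\mathrm{sgn}\,g_{e_t}(X)$ from the score, which does not change its maximizers. The result is a sum of $N=N(\varepsilon)$ independent bounded terms with mean $-\mathcal L_i(y)/n$. By (10) and Lemma 1, each term is nonzero with probability at most $C\varepsilon/n$. By Bernstein's inequality, with probability at least $1-n^{-4}$, the sum deviates from its mean by at most
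$$C\big(\sqrt{N\varepsilon\log n/n}+\log n\big)\le C\sqrt{C_0}\,\varepsilon^{-\beta}\log n .$$
The mean at $y^*$ exceeds the mean at any distant candidate by at least $c_\theta C_0\varepsilon^{-\beta}\log n$, which dominates for large $C_0$. A union bound over the items and their nets ends the proof. ∎

### A.6 Proof of Theorem 1

**Choice of the constants.** Let $\Gamma_0$ be given by Proposition 1 for $\mathrm{Sim}(1)$. Let $L$ be given by Proposition 2 for $\Gamma_0$. Let $\Gamma\ge\Gamma_0$ be given by Proposition 1 for $\mathrm{Sim}(2L)$. We work on both regularity events. Every copy $S(X)$ with $S\in\mathrm{Sim}(2L)$ is then $\Gamma$-regular, and satisfies Assumption 2 with constant $\kappa(2L)^{-2\beta}$.

For these parameters, take $C_1$ from Proposition 3, and $\delta$ from Proposition 4 with $\theta=1/(2C_1)$. Then take $K$ and $\varepsilon_0$ from Proposition 3 for this $\delta$, with $C_1\varepsilon_0\le1/10$. Choose $C_0$ last.

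**Initialization.** Apply Proposition 2 with a small enough accuracy, then Proposition 4 at scale $2\Gamma$ with $\theta=\varepsilon_0/(2\Gamma)$. This uses $O(n\log n)$ comparisons, hence at most $m/2$. It gives $\|Y-S_0(X)\|_\infty\le\varepsilon_0$ for some $S_0\in\mathrm{Sim}(L)$.

**Iteration.** Suppose that $\|Y-S_r(X)\|_\infty\le\varepsilon_r=2^{-r}\varepsilon_0$. Conditionally on the past, apply descent at scale $\varepsilon_r$, followed by relocation at scale $C_1\varepsilon_r$. Propositions 3 and 4 give the same statement at step $r+1$, with $S_{r+1}=S\circ S_r$. Since $\sum_rC_1\varepsilon_r\le1/5$, all the $S_r$ remain in $\mathrm{Sim}(2L)$.

**Conclusion.** Iterate as long as $\varepsilon_r\ge C_2\max\{\varepsilon_*,a_n\}$, with $C_2\ge C_0$ large. The budgets sum to at most $CC_0C_2^{-(2\beta+1)}m\le m/2$. There are $O(\log n)$ steps, so the total failure probability is at most $1/n$.

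At termination, $\varepsilon_r<C_2\max\{\varepsilon_*,a_n\}$ and $\mathrm{err}(\widehat X,X)\le2L\varepsilon_r$. Lemma 1 gives the bound on the wrongly ordered triplets.

Apart from the decompositions in Appendix A.3, each comparison costs $O(1)$ operations. In particular, a descent step moves at most three points, and the running average of a point need only be updated when it moves. ∎

### A.7 Proof of Theorem 2

**Construction.** Let $\varepsilon=c_1\varepsilon_*$, with $c_1$ small. Fix an affine subspace of codimension two through the center of $B_0$, and let $R$ be the rotation of angle $\varepsilon$ about it. Let $V$ be the uniform law on the points of $B_0$ at distance at least $1/(2\Lambda)$ from this subspace. Then $R$ preserves $V$, and moves each point of its support by a distance between $c\varepsilon$ and $C\varepsilon$.

Write $P=\alpha V+(1-\alpha)P'$, with $\alpha>0$ constant. Draw $Z\sim P^{\otimes n}$ from this mixture, and let $\mathcal I$ be the set of indices drawn from $V$. For $i\in\mathcal I$, obtain $Z^{(i)}$ by replacing $Z_i$ with $R(Z_i)$. This changes each gap by at most $C_3\varepsilon$.

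Let $F(s)=2^\beta\kappa|s|^\beta\,\mathrm{sgn}\,s$ and $\eta^0_e=F(g_e(Z))$. Define
$$\eta_e^{(i)}=\begin{cases}F(g_e(Z^{(i)}))&\text{if }|g_e(Z)|\le2C_3\varepsilon,\\ \eta_e^0&\text{otherwise.}\end{cases}$$
In the second case, $g_e(Z^{(i)})/g_e(Z)\in[1/2,3/2]$. The condition on $\kappa$ therefore ensures that $(Z^{(i)},\eta^{(i)})$ satisfies Assumption 2, and that all these biases lie in $[-1/2,1/2]$.

Take $(X,\eta)=(Z^{(I)},\eta^{(I)})$ with $I$ uniform in $\mathcal I$, or $(Z,\eta^0)$ if $\mathcal I$ is empty. Since $R$ preserves $V$, we have $X\sim P^{\otimes n}$.

**Separation.** With probability tending to one, $|\mathcal I|\ge\alpha n/2$, and small fixed balls around the vertices of a regular simplex in $B_0$ each contain three points of $Z$. Work on this event.

Suppose that some $Y$ has error less than $c_2\varepsilon$ for both $Z^{(i)}$ and $Z^{(i')}$, where $i\ne i'$, with alignments $S$ and $S'$. The affine map $S'S^{-1}-\mathrm{id}$ has norm at most $2c_2\varepsilon$ at each point $S(Y_l)$ with $l\notin\{i,i'\}$. These points contain a nondegenerate simplex of constant size, so the map is bounded by $Cc_2\varepsilon$ on $B(0,2\Lambda)$. Evaluating it at $S(Y_i)$ gives $|R(Z_i)-Z_i|\le Cc_2\varepsilon$, which is false for small $c_2$. Thus, given $(Z,\mathcal I)$, any estimate with error less than $c_2\varepsilon$ identifies $I$.

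**Conclusion.** Let $\mathbb P_i$ and $\mathbb P_0$ be the laws of the observations under $\eta^{(i)}$ and $\eta^0$. For a given $e$, at most three indices $i$ have $\eta_e^{(i)}\ne\eta_e^0$, and the difference is at most $C\varepsilon^\beta$. Hence
$$\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\mathrm{KL}(\mathbb P_i\,\|\,\mathbb P_0)\le\frac{Cm\varepsilon^{2\beta}}{n}\ \mathrm{avg}_{e=(l,j,k)}\,\mathbb I\{j\ne k,\ |g_e(Z)|\le2C_3\varepsilon\}.$$
When $j\ne k$, one of $j,k$ differs from both other indices. By (1), the last average thus has expectation at most $C\varepsilon$. Fano's inequality, applied conditionally on $(Z,\mathcal I)$ and then averaged, bounds the probability of identifying $I$ by
$$\frac{Cc_1^{2\beta+1}\log n+\log2}{\log(\alpha n/2)}+o(1).$$
This is at most $1/2$ for $c_1$ small and $n$ large. ∎

## Appendix B. Discussion on the Assumptions

**Sampling of the points.** In Theorem 1, independence serves only to prove Proposition 1. The result holds for any deterministic configuration that satisfies the conclusion of that proposition.

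**Noise.** The coarse embedding uses only the lower bound in Assumption 2. The upper bound is used at small scales, where it prevents near ties from outweighing the informative triplets. For $\beta>0$, Theorem 2 concerns the full class of Assumption 2, and does not exclude faster rates when a single smooth link governs all answers.

**Constants.** The dimension is fixed throughout, and the tuning requires $(d,\Lambda,\kappa,\beta)$. The constants come partly from compactness arguments and from an exhaustive search over a bounded number of cells. They are independent of $n$, $m$, $P$ and $\eta$, but we do not claim that they are of practical size.
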